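\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathrm{MM}}

\begin{document}

\title{Minimax estimation of a sparse covariance matrix in sub-quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p\times p$ covariance matrix with $r$ non-zero entries per row can be estimated from $n$ samples with spectral norm error $O(r\sqrt{\log p/n})$, and this rate is minimax optimal. The known optimal estimators inspect all $p^2$ sample covariances, whereas the known fast algorithms only detect entries far above the noise level. We show that the optimal rate can be attained without detecting most of the large entries. Our randomized estimator takes $\tilde O(np^2/r)$ operations with ordinary matrix multiplication. With fast matrix multiplication and $n\le p^{0.27}$ it takes $p^{2+o(1)}/r$ operations, which is polynomially less than the size of the sample covariance matrix whenever $r=p^{\Omega(1)}$. The method extends to weak $\ell_q$ balls, to every $\ell_w$ operator norm with $1<w<\infty$, and to sparse precision matrices. Assuming that the light bulb problem needs quadratic time at its statistical threshold, we prove that the runtime $p^2/r$ is optimal, and that the $\ell_1$, $\ell_\infty$ and Frobenius norms need $p^{2-o(1)}$ operations.

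\smallskip\noindent
\emph{Keywords:} sparse covariance matrix, minimax rate, sub-quadratic time, importance sampling.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a random vector $Z\in\mathbb{R}^p$, where $n\ll p$, and that its covariance matrix $\Sigma$ has at most $r$ non-zero entries in each row. The statistical theory of estimating $\Sigma$ is well understood. One forms the sample covariance matrix $S$ and erases its entries below a threshold $\mu\asymp\sqrt{\log p/n}$ \cite{BL,EK}. The error is $O(r\mu)$ in every $\ell_w$ operator norm, and no estimator has a better rate \cite{CZ}. This procedure computes $p^2$ numbers in order to keep $pr$ of them.

Shwartz and Nadler \cite{SN} asked whether the quadratic cost can be avoided. They showed how to find the entries of $S$ above $\mu$ in $\tilde O(npr)$ operations, provided that the other entries of each row have $L_2$-norm below $\mu/2$. Sampling noise alone contributes about $\sqrt{p/n}$ to this norm, so the statistical threshold is far out of their reach. Methods based on correlation amplification \cite{GV,KKK} come closer, but still need a threshold that exceeds the noise by a power of $n$. This leaves a basic question: can a \emph{statistically optimal} estimator be computed in sub-quadratic time?

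In this paper we show that it can, and we identify the optimal exponent under a hardness assumption. Our starting point is that an approximation in operator norm does not have to contain all the large entries. It suffices to find an entry of size $L\mu$ with probability about $\min\{1,L^2/r\}$, and to reweight it. Entries near the threshold are expensive to locate, but few of them are needed. Larger entries are needed more often, but can be tested in groups of size $L^2$. The two effects cancel, and every scale costs about $p^2/r$ inner products.

Section \ref{sec:tree} turns this idea into an algorithm. It approximates the thresholded matrix for any input with at most $r$ large entries per row, with no condition on the remaining entries. In Section \ref{sec:minimax} we deduce our main result. For $n=p^\alpha$ and $r=p^\beta$, where $0<\beta<\alpha/2$ and $\alpha\le0.27$, it states that
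\[
\text{the minimax rate in spectral norm is attained in } p^{2-\beta+o(1)} \text{ operations.}
\]
The condition $\beta<\alpha/2$ only says that the rate tends to zero. A recent bound on matrix multiplication \cite{Uz} extends the range to $\alpha\le2/5$, and gives a sub-quadratic exponent for all $\alpha\le1/2$. In Section \ref{sec:precision} we obtain a sub-quadratic minimax estimator of a sparse precision matrix.

Section \ref{sec:lower} contains lower bounds, which are conditional on the hardness of finding one weakly correlated pair among independent variables. They show that the exponent $2-\beta$ cannot be improved. They also separate norms with the same minimax rate: for the $\ell_1$ and $\ell_\infty$ operator norms the exponent is $2$.

\subsection{Related works}

Thresholding estimators were analyzed in \cite{BL,EK}. The minimax rates are due to Cai and Zhou \cite{CZ} for covariance matrices, and to Cai, Liu and Zhou \cite{CLZ} for precision matrices. All these estimators start from the full matrix $S$. When $n$ is a power of $p$, we know of no earlier estimator that attains these rates in $p^{2-\Omega(1)}$ operations.

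On the computational side, the closest work is \cite{SN}, whose random trees and group tests we use. Pagh's compressed matrix multiplication \cite{Pagh} has comparable guarantees, and is likewise limited by the total energy of the small entries. G.~Valiant \cite{GV} introduced amplification by tensor powers, which we also use, and solved the light bulb problem of \cite{LV} in sub-quadratic time; see \cite{KKK,Alman} for improvements. In our setting these methods can handle a threshold $n^{-1/2+\epsilon}$. This costs a factor of about $n^\epsilon$ in the error, and the saving in the exponent of the runtime vanishes with $\epsilon$. Correlation detection has also been applied to sparse PCA and robust estimation \cite{IP}. Without a gap between large and small entries, even deciding whether a large entry exists takes essentially quadratic time under the strong exponential time hypothesis \cite{Wil,KKK}.

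Sampling entries in proportion to their squares is a standard way to sparsify an explicitly given matrix \cite{AM,DZ}. Kernel matrices can be sparsified implicitly through density estimation \cite{BIK}. Zhang \cite{Zhang} controls a randomized reconstruction of a sparse covariance matrix in operator norm, for the purpose of differential privacy. Our task is to draw such a sample without looking at most entries, from a matrix whose energy may consist almost entirely of noise. The device of following a random branch and doubling its weight is Knuth's \cite{Knuth}.

\section{Notation and Problem Setup}

Let $\x_j\in\mathbb{R}^n$ hold the observations of $Z_j$, centered by their sample mean and divided by $\sqrt{n-1}$, so that $S_{ij}=\x_i^T\x_j$. For a matrix $A$, we write $\|A\|_w$ for its operator norm on $\ell_w$, $\|A\|_F$ for its Frobenius norm, and $|A|_{\max}$ for its largest absolute entry. Thus $\|A\|_2$ is the spectral norm, and $\|A\|_1,\|A\|_\infty$ are the largest absolute column and row sums. For $1<w<\infty$ put
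\[
\theta=2\min\{1/w,\,1-1/w\}\in(0,1].
\]
The matrix $T_\mu(A)$ keeps the \emph{large} entries of $A$, those with $|A_{ij}|\ge\mu$, and is zero elsewhere. As in \cite{SN}, $A$ is \emph{$(r,\mu)$-sparse} if each of its rows has at most $r$ large entries. The sub-gaussian norm $\|\cdot\|_{\psi_2}$ is that of \cite{Ver}.

An event holds \emph{w.h.p.} if it fails with probability $O(p^{-b})$, where $b$ is an arbitrary constant chosen in advance. Constants $C,c$ may depend on $b$ and on the fixed parameters $k,w,q,\kappa$. The notation $\tilde O$ hides powers of $\log p$.

An arithmetic operation, a comparison and the generation of a Gaussian variable each have unit cost. We denote by $\MM(n_1,n_2,n_3)$ the cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix. Fix $0<\gamma\le1/2$ such that $\MM(N,N^\gamma,N)=N^{2+o(1)}$, and put
\[
\alpha_k=\frac{2\gamma}{2k+\gamma},\qquad k=1,2,\dots
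\]
By \cite{VXXZ} one may take $\gamma=0.321$, which gives $\alpha_1>0.27$. By the preprint \cite[Corollary 1.2]{Uz}, which builds on \cite{OAI}, one may take $\gamma=1/2$, which gives $\alpha_1=2/5$.

\paragraph{Problem Setup.} We are given vectors $\y_1,\dots,\y_p,\x_1,\dots,\x_p\in\mathbb{R}^n$ and numbers $r,\mu$ such that the matrix $G_{ij}=\y_i^T\x_j$ is $(r,\mu)$-sparse. The goal is to list the non-zero entries of a matrix $\hat G$ with $\|\hat G-T_\mu(G)\|_w\ll r\mu$. For covariance estimation, $\y_i=\x_i$ and $G=S$.

\section{Tree-based Sampling Algorithm}\label{sec:tree}

The algorithm has two parameters. The first, $K=2^H$, is the factor by which we wish to reduce the work. The second is a fixed integer $k\ge1$. For covariance estimation in spectral norm it is enough to take $k=1$.

\subsection{Preprocessing stage}

Add fewer than $K$ zero vectors to the $\x_j$ so that their number is divisible by $K$. Partition the column indices uniformly at random into \emph{blocks} of size $K$. Each block is the set of leaves of a complete binary tree of height $H$, and we identify a node $v$ with the set of leaves below it. With $m=\lceil C\log p\rceil$ and independent $\eta_{lj}\sim N(0,1)$, compute from the leaves upward the vectors
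\[
V_l(v)=\sum_{j\in v}\eta_{lj}\,\x_j^{\otimes k}\in\mathbb{R}^{n^k},\qquad l=1,\dots,m.
\]
Next, partition the rows uniformly at random into $r$ \emph{classes} of size $\lfloor p/r\rfloor$ or $\lceil p/r\rceil$. For every class $I$ and internal node $v$, choose a \emph{pointer} $\sigma_I(v)$, which is a uniformly random child of $v$. All these choices are independent.

\subsection{Algorithm description}

We call an internal node $v$ \emph{positive} for row $i$ if
\begin{equation}\label{eq:test}
\frac1m\sum_{l=1}^m\Big((\y_i^{\otimes k})^TV_l(v)\Big)^2\ \ge\ 2|v|\mu^{2k},
\end{equation}
and \emph{negative} otherwise. The left side estimates $\sum_{j\in v}G_{ij}^{2k}$. The search, given in Algorithm \ref{algo}, differs from that of \cite{SN} in two ways. First, the level of the test grows with $|v|$, so that small entries alone cannot trigger it. A negative node may therefore hide large entries. Second, the search does not stop at a negative node. It follows the pointer and doubles its weight.

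\begin{algorithm}[h]
\caption{{\tt Descend}$(i,v,W)$, for a row $i$ in class $I$}\label{algo}
\begin{algorithmic}[1]
\IF{$v$ is a leaf $\{j\}$}
\STATE If $|G_{ij}|\ge\mu$, set $\hat G_{ij}=W\,G_{ij}$
\ELSIF{$v$ is positive for row $i$}
\STATE Call {\tt Descend}$(i,v',W)$ for both children $v'$ of $v$
\ELSE
\STATE Call {\tt Descend}$(i,\sigma_I(v),2W)$
\ENDIF
\end{algorithmic}
\end{algorithm}

The complete algorithm, {\tt SampleTree}, calls {\tt Descend}$(i,v,1)$ for every row $i$ and every root $v$. Entries of $\hat G$ that are never set are zero. All rows of a class visit the path that starts at a root and follows the pointers of that class. The inner products needed on these \emph{main paths} are computed in advance by matrix multiplication, one class at a time. All others are computed on demand. If $K=1$, then $\hat G=T_\mu(G)$.

\subsection{Theoretical analysis}

Condition on the blocks, the classes and the $\eta_{lj}$. This fixes the outcome of every test, and only the pointers remain random. Let $\nu_{ij}$ be the number of ancestors of leaf $j$ that are negative for row $i$. Row $i$ reaches $j$ exactly when the pointers at all these ancestors lead towards $j$. Hence
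\begin{equation}\label{eq:unbiased}
\hat G_{ij}=W_{ij}\,T_\mu(G)_{ij},\qquad
W_{ij}=\begin{cases}2^{\nu_{ij}}&\text{with probability }2^{-\nu_{ij}},\\ 0&\text{otherwise.}\end{cases}
\end{equation}
So $\hat G$ is an unbiased estimate of $T_\mu(G)$. The next lemma controls both its cost and its variance.

\begin{lemma}\label{lem:test}
W.h.p.\ the following hold for all rows $i$.
\begin{enumerate}[(a)]
\item Every positive node contains a column $j$ with $|G_{ij}|\ge\mu$.
\item If $\nu_{ij}\ge1$, then $2^{\nu_{ij}}G_{ij}^{2k}<8K\mu^{2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\sum_{j\in v}G_{ij}^{2k}$. Since $(\y_i^{\otimes k})^TV_l(v)=\sum_{j\in v}\eta_{lj}G_{ij}^k$, the left side of (\ref{eq:test}) is distributed as $F\chi^2_m/m$. It lies in $[F/2,2F]$ with probability at least $1-2e^{-m/16}$, and thus w.h.p.\ for all $i$ and $v$. A positive node then has $F\ge|v|\mu^{2k}$, which gives (a). A negative node has $F<4|v|\mu^{2k}$. The lowest negative ancestor of $j$ has at most $K/2^{\nu_{ij}-1}$ leaves, which gives (b).
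\end{proof}

The following theorem and all later results are proved in the appendix.

\begin{theorem}\label{thm:algo}
Let $G$ be $(r,\mu)$-sparse and let $K\le r\le\sqrt p$. The output $\hat G$ of {\tt SampleTree} is supported on the large entries of $G$, and w.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item The runtime is $\tilde O\big(r\cdot\MM(p/r,\,n^k,\,p/K)+n^kpr\big)$.
\item $\hat G_{ij}=G_{ij}$ whenever $|G_{ij}|\ge(4K)^{1/(2k)}\mu$.
\item Let $1<w<\infty$ and $r_*=r^{\min\{1,k\theta\}}$. If $G^T$ is also $(r,\mu)$-sparse and $K\le r_*/\log^2p$, then
\[
\|\hat G-T_\mu(G)\|_w\le C\,r\mu\,(K/r_*)^{\theta/2}\log^2p .
\]
\end{enumerate}
\end{theorem}

For $w=2$ and $k=1$ the bound in (iii) is $C\mu\sqrt{Kr}\log^2p$. It remains well below $r\mu$ until $K$ is almost as large as $r$.

\begin{corollary}\label{cor:time}
Let $K\le r\le\sqrt n$ and $n\le p$. The runtime in Theorem \ref{thm:algo} is at most
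\begin{enumerate}[(a)]
\item $\tilde O(np^2/K)$ with ordinary matrix multiplication, if $k=1$;
\item $p^{2+o(1)}/K$, if $n\le p^{\alpha_k}$;
\item $p^{2+o(1)}r^\gamma/K$, if $k=1$ and $n\le p^\gamma$.
\end{enumerate}
\end{corollary}

\section{Attaining the minimax rate}\label{sec:minimax}

We now place the assumptions on the population. For $0\le q<1$, $s>0$ and $\kappa\ge2$, let $\mathcal P_q(s,\kappa)$ be the set of distributions such that, for all $i$ and all $t>0$,
\[
\|Z_i-\E Z_i\|_{\psi_2}\le\kappa,\qquad \big|\{j\ne i:|\Sigma_{ij}|\ge t\}\big|\le s\,t^{-q}.
\]
The second condition defines the weak $\ell_q$ ball of \cite{CZ}, and $q=0$ is exact sparsity. In this section and the next, $\log p\le n\le p$ and
\[
\tau=C\kappa^2\sqrt{\log p/n}
\]
for a sufficiently large constant $C$.

\begin{theorem}\label{thm:minimax}
Let $1<w<\infty$, and suppose that $r:=\lfloor1+s\tau^{-q}\rfloor\le\sqrt n$. Run {\tt SampleTree} on $G=S$ with $\mu=2\tau$, and with $K$ the largest power of two not exceeding $\max\{1,r_*(\log p)^{-6/\theta}\}$. Let $\hat\Sigma=(\hat G+\hat G^T)/2$. For every distribution in $\mathcal P_q(s,\kappa)$, w.h.p.
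\begin{equation}\label{eq:main}
\|\hat\Sigma-T_\mu(S)\|_w\le\frac{Cr\tau}{\log p},\qquad \|\hat\Sigma-\Sigma\|_w\le Cr\tau .
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
\E\|\hat\Sigma-\Sigma\|_w^2\le C\left(s^2\Big(\frac{\log p}{n}\Big)^{1-q}+\frac{\log p}{n}\right).
\end{equation}
If $k=\lceil1/\theta\rceil$ and $n\le p^{\alpha_k}$, the runtime is w.h.p.\ at most $p^{2+o(1)}/r$. For $w=2$ and $k=1$, it is also w.h.p.\ at most $p^{2+o(1)}/r^{1-\gamma}$ when $n\le p^\gamma$, and at most $\tilde O(np^2/r)$ with ordinary matrix multiplication when $n\le p$.
\end{theorem}

The bound (\ref{eq:risk}) is optimal. Indeed, \cite[Theorem 2]{CZ} gives a matching lower bound for all estimators whenever $s=O(n^{(1-q)/2}(\log p)^{-(3-q)/2})$ and $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. It uses Gaussian distributions with bounded variances, and holds for every $w$ by Remark 2 there.

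\begin{remark}
By the first inequality in (\ref{eq:main}), the error added by our algorithm is of smaller order than the minimax rate. Also, if $q>0$ then $r$ grows like a power of $n/\log p$ even for a ball of fixed radius $s$.
\end{remark}

\begin{remark}
The algorithm is faster on larger classes, because their minimax error is larger. If $\Sigma$ is much sparser than the specified class allows, then $T_\mu(S)$ may be more accurate than $\hat\Sigma$. Section \ref{sec:lower} indicates that this additional accuracy must be paid for in time.
\end{remark}

\section{Sparse precision matrices}\label{sec:precision}

Suppose now that it is $\Omega=\Sigma^{-1}$ which is sparse, as in a Gaussian graphical model. Then $S$ need not be sparse, and we proceed in two stages. The first stage runs iterative soft thresholding with a decreasing threshold (compare \cite{XZ}), and uses Theorem \ref{thm:algo}(ii) to locate the large entries of each gradient. It stops early, while these entries are still cheap to find, and gives a rough estimate $B$. The second stage uses Theorem \ref{thm:algo}(iii) to approximate a thresholded version of the de-biased matrix $B+B^T-B^TSB$ (compare \cite{JG}).

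\begin{theorem}\label{thm:precision}
Suppose that $\Omega$ has at most $r$ non-zero entries per column, that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and that all coordinates of $Z-\E Z$ and of $\Omega(Z-\E Z)$ have $\psi_2$-norm at most $\kappa$. Let $r\tau\le c$ for a sufficiently small constant $c$, and let $K$ be the largest power of two with
\[
K\le\max\Big\{1,\ \min\big\{r/\log^6p,\ (c/(r\tau))^k\big\}\Big\}.
\]
There is an algorithm that w.h.p.\ returns $\hat\Omega$ with $\|\hat\Omega-\Omega\|_2\le Cr\sqrt{\log p/n}$. Its runtime is w.h.p.\ at most $p^{2+o(1)}/K$ if $n\le p^{\alpha_k}$, and at most $\tilde O(np^2/K)$ with ordinary matrix multiplication if $k=1$.
\end{theorem}

This is the minimax rate when $r=o(\sqrt n(\log p)^{-3/2})$ and $p\ge n^{1+\epsilon}$ \cite[Theorem 5]{CLZ}. For $n=p^\alpha$ and $r=p^\beta$, with $\alpha\le\alpha_1$ and $0<\beta<\alpha/2$, the choice $k=1$ gives the sub-quadratic exponent $2-\min\{\beta,\alpha/2-\beta\}$.

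\section{Lower bounds on the runtime}\label{sec:lower}

In the Gaussian \emph{light bulb problem} we are given $\ba_1,\dots,\ba_N,\bb_1,\dots,\bb_N\in\mathbb{R}^n$. These are independent $N(0,I_n)$ vectors, except that for one uniformly random pair $(i^*,j^*)$,
\[
\ba_{i^*}=\rho\,\bb_{j^*}+\sqrt{1-\rho^2}\,{\bf g},
\]
with an independent ${\bf g}\sim N(0,I_n)$. The task is to find this pair. Exhaustive search succeeds once $\rho$ is a large constant multiple of $\sqrt{\log N/n}$. We assume that at this threshold it cannot be substantially improved.

\begin{hypothesis}\label{hyp}
Let $0<\alpha\le1/2$ and $A,\delta>0$ be constants, $n=\Theta(N^\alpha)$ and $\rho=A\sqrt{\log N/n}$. No randomized algorithm finds $(i^*,j^*)$ with probability at least $1/2$ in $O(N^{2-\delta})$ operations.
\end{hypothesis}

We do not know how to derive this hypothesis from a worst-case assumption. It is consistent with the known algorithms. Those of \cite{GV,KKK,Alman} need $n\ge\rho^{-2-\Omega(1)}$. The average-case closest pair algorithm of \cite{AAZ} has an exponent that tends to $2$ as $n/\log N\to\infty$.

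\begin{theorem}\label{thm:lower}
Assume Hypothesis \ref{hyp}. Fix $0<\alpha\le1/2$, $0\le\beta<\alpha/2$ and $C_0,\delta>0$. Let $n=\lceil p^\alpha\rceil$, $r=\lceil3p^\beta\rceil$ and $\tau_0=\sqrt{\log p/n}$. Consider algorithms that receive $n$ samples from $N(0,\Sigma)$, where $\Sigma_{ii}\le2$ and $\Sigma$ has at most $r$ non-zero entries per row, and list the non-zero entries of an estimate $\hat\Sigma$. None of the following can be achieved with probability $2/3$ for all such $\Sigma$.
\begin{enumerate}[(i)]
\item Error $\|\hat\Sigma-\Sigma\|_w\le C_0r\tau_0$ in $O(p^{2-\delta}/r)$ operations, for a given $1\le w\le\infty$.
\item If $\beta>0$: error $\|\hat\Sigma-\Sigma\|_w\le C_0r\tau_0$ with $w\in\{1,\infty\}$, or error $\|\hat\Sigma-\Sigma\|_F\le C_0\sqrt{pr}\,\tau_0$, in $O(p^{2-\delta})$ operations. This holds even if the eigenvalues of $\Sigma$ are known to lie in $[1/2,3]$.
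\end{enumerate}
\end{theorem}

In particular, for bounded $r$ no sub-quadratic estimator attains the minimax rate. Table \ref{table} compares the upper and lower bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\emph{Loss} & \emph{Sufficient} & \emph{Necessary (Hypothesis \ref{hyp})}\\\hline
Spectral norm & $p^{2+o(1)}/r$, for $\alpha\le\alpha_1$ & $p^{2-o(1)}/r$\\\hline
$\ell_w$ operator norm, $1<w<\infty$ & $p^{2+o(1)}/r$, for $\alpha\le\alpha_{\lceil1/\theta\rceil}$ & $p^{2-o(1)}/r$\\\hline
$\ell_1$, $\ell_\infty$ or Frobenius norm & $p^{2+o(1)}$, for $\alpha\le\gamma$ & $p^{2-o(1)}$\\\hline
\end{tabular}
\caption{Operations needed to attain the minimax rate, for $n=p^\alpha$, $r\asymp p^\beta$ and $0<\beta<\alpha/2$. The last upper bound is direct computation of $T_\mu(S)$.}\label{table}
\end{table}

\section{Summary}

Optimal estimation of a sparse covariance or precision matrix in spectral norm does not require the detection of its large entries. A weighted sample of them suffices, and it can be drawn in sub-quadratic time. For covariance matrices, and under Hypothesis \ref{hyp}, the exponents in Table \ref{table} are exact.

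Some questions remain. The instances behind Theorem \ref{thm:lower}(i) have bounded variances, as in \cite{BL,SN}, but spectral norm of order $r$. We do not know whether $p^2/r$ is optimal in the smaller class of \cite{CZ}, where the spectrum is bounded. We also have no lower bound for precision matrices. Finally, we did not optimize the logarithmic factors, which would matter in an implementation.

\appendix
\section{Appendix - Proofs}

\subsection{Proof of Theorem \ref{thm:algo}}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. If $X_1,X_2,\dots$ are independent $p\times p$ matrices with mean zero and $\|X_a\|_2\le R$, and both $\sum_a\E X_aX_a^T$ and $\sum_a\E X_a^TX_a$ have spectral norm at most $\sigma^2$, then
\[
\Pr\Big[\big\|\textstyle\sum_aX_a\big\|_2\ge t\Big]\le2p\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\]

\begin{proof}
The claim on the support follows from (\ref{eq:unbiased}). For the rest, assume the conclusions of Lemma \ref{lem:test}.

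\emph{Proof of (i).} The tensor powers, trees and pointers take $\tilde O(n^kp+pr)$ operations. The main paths of one class contain $\tilde O(p/K)$ nodes, each with at most $m$ vectors. Their inner products with all rows of the class cost $\tilde O(\MM(p/r,n^k,p/K))$, and this also covers the tests on these paths.

The search always visits the child to which the pointer leads. So a visited node that is not on a main path lies on a pointer path that starts at a child of a positive node. By Lemma \ref{lem:test}(a), a row has at most $rH$ positive nodes. It therefore visits at most $rH^2$ nodes off the main paths, at a cost of $O(mn^k)$ each. Summing over rows gives (i).

\emph{Proof of (ii).} If $\nu_{ij}\ge1$, then $G_{ij}^{2k}<4K\mu^{2k}$ by Lemma \ref{lem:test}(b). The entries in (ii) thus have $\nu_{ij}=0$ and $W_{ij}=1$.

\emph{Proof of (iii).} Let $d=\lceil C\log p\rceil$. A given block contains $d$ or more large entries of a given row with probability at most $\binom rd(K/p)^d\le1/d!$, since $rK\le p$. A given class contains $d$ or more large entries of a given column with probability at most $\binom rd(2/r)^d\le2^d/d!$. W.h.p.\ neither event occurs anywhere. Condition on blocks, classes and Gaussians for which this and Lemma \ref{lem:test} hold.

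Let $E=\hat G-T_\mu(G)$, so that $E_{ij}=(W_{ij}-1)T_\mu(G)_{ij}$ has mean zero. For $L=1,2,4,\dots$, let $E^L$ be the restriction of $E$ to the positions with $\nu_{ij}\ge1$ and $L\mu\le|G_{ij}|<2L\mu$. Then $E=\sum_LE^L$, where only the $O(\log p)$ values $L<(4K)^{1/(2k)}$ contribute. Fix $L$ and put $\lambda=\mu L^{1-k}$. By (\ref{eq:unbiased}) and Lemma \ref{lem:test}(b), at these positions
\begin{equation}\label{eq:entry}
|E^L_{ij}|\le2^{\nu_{ij}}|G_{ij}|\le8K\lambda,\qquad
\E(E^L_{ij})^2\le2^{\nu_{ij}}G_{ij}^2\le8K\lambda^2,\qquad
\E|E^L_{ij}|\le2|G_{ij}|\le4L\mu .
\end{equation}

For a class $I$ and a block $J$, let $X_{IJ}$ be $E^L$ with all entries outside $I\times J$ set to zero. These matrices depend on disjoint sets of pointers, so they are independent. Each has at most $d$ non-zero entries in every row and column, so $\|X_{IJ}\|_2\le8dK\lambda$.

The $(i,i')$ entry of $\sum_{I,J}\E X_{IJ}X_{IJ}^T$ is $\sum_j\E[E^L_{ij}E^L_{i'j}]$ if $i$ and $i'$ are in the same class, and is zero otherwise. For a fixed $i$, at most $r$ columns $j$ contribute, and for each of them at most $d$ rows $i'$. By Cauchy--Schwarz and (\ref{eq:entry}), each term is at most $8K\lambda^2$ in absolute value. This symmetric matrix therefore has absolute row sums, and hence spectral norm, at most $8rdK\lambda^2$. The same argument with blocks in place of classes bounds $\sum_{I,J}\E X_{IJ}^TX_{IJ}$. Since $K\log^2p\le r$, the matrix Bernstein inequality gives w.h.p.
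\begin{equation}\label{eq:two}
\|E^L\|_2\le C\lambda\big(\sqrt{rdK\log p}+dK\log p\big)\le C'\mu L^{1-k}\sqrt{rK}\,\log p .
\end{equation}

An absolute row sum of $E^L$ is a sum, over blocks, of independent variables in $[0,8dK\lambda]$. Its mean is at most $4rL\mu$. The same is true of a column sum, with classes in place of blocks. By the scalar Bernstein inequality, w.h.p.
\begin{equation}\label{eq:one}
\max\{\|E^L\|_1,\|E^L\|_\infty\}\le8rL\mu+CdK\lambda\log p\le C'rL\mu .
\end{equation}
The Riesz--Thorin theorem gives $\|A\|_w\le\|A\|_2^\theta\max\{\|A\|_1,\|A\|_\infty\}^{1-\theta}$ for every matrix $A$. With (\ref{eq:two}) and (\ref{eq:one}),
\[
\|E^L\|_w\le Cr\mu\,(K/r)^{\theta/2}L^{1-k\theta}\log p .
\]
If $k\theta\ge1$, then $r_*=r$ and $L^{1-k\theta}\le1$. If $k\theta<1$, then $L<(4K)^{1/(2k)}$ implies
\[
(K/r)^{\theta/2}L^{1-k\theta}\le2(K/r_*)^{1/(2k)}\le2(K/r_*)^{\theta/2}.
\]
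In both cases, summing over $L$ proves (iii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:time}}
\begin{proof}
Part (a) is immediate, since $rK\le p$. For (b) and (c), put $N=\lceil p/r\rceil\ge\sqrt p$ and cut each product into pieces of shape $N\times N^\gamma\times N$. This gives
\[
r\cdot\MM(p/r,n^k,p/K)\le\frac{p^{2+o(1)}}K\max\{1,\ n^k(r/p)^\gamma\}.
\]
In (b) we have $n^kr^\gamma\le n^{k+\gamma/2}\le p^\gamma$, so the maximum is $1$. In (c) it is at most $r^\gamma$. In both cases $n^krK\le n^{2k}\le p^{2\gamma}\le p$, so $n^kpr\le p^2/K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
We may assume that $\E Z=0$. If ${\bf z}_1,\dots,{\bf z}_n$ are the samples, then $\frac{n-1}nS=\frac1n\sum_l{\bf z}_l{\bf z}_l^T-\bar{\bf z}\bar{\bf z}^T$. The products $Z_iZ_j$ are sub-exponential with norm $O(\kappa^2)$. By the inequalities of Hoeffding and Bernstein \cite[Propositions 5.10 and 5.16]{Ver} and a union bound, w.h.p.
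\begin{equation}\label{eq:conc}
|S-\Sigma|_{\max}\le\tau .
\end{equation}

Assume (\ref{eq:conc}) and fix a row $i$. Let $J$ consist of $i$ and of all $j$ with $|\Sigma_{ij}|\ge\tau$, so that $|J|\le r$. For $j\notin J$ we have $|S_{ij}|<\mu$. Hence $S$ is $(r,\mu)$-sparse. For $j\in J$ we have $|T_\mu(S)_{ij}-\Sigma_{ij}|\le3\tau$. Therefore
\[
\sum_j|T_\mu(S)_{ij}-\Sigma_{ij}|\le3r\tau+\sum_{j\notin J}|\Sigma_{ij}|\le3r\tau+\int_0^\tau st^{-q}\,dt\le\Big(3+\frac1{1-q}\Big)r\tau .
\]
By symmetry and interpolation, the same bound holds for $\|T_\mu(S)-\Sigma\|_w$.

If $K=1$, then $\hat\Sigma=T_\mu(S)$. Otherwise $(K/r_*)^{\theta/2}\le(\log p)^{-3}$, and Theorem \ref{thm:algo}(iii) gives $\|\hat G-T_\mu(S)\|_w\le Cr\tau/\log p$. The conjugate exponent of $w$ has the same $\theta$, so this bound also holds for $\hat G^T$. This proves (\ref{eq:main}).

For (\ref{eq:risk}), note that always $\|\hat\Sigma-\Sigma\|_w\le p(K\max_iS_{ii}+\max_i\Sigma_{ii})$. As $\E S_{ii}^4\le C$, the fourth moment of the error is $O(p^9)$. Choose the constants so that (\ref{eq:main}) fails with probability $O(p^{-11})$. By Cauchy--Schwarz, this event contributes $O(1/p)=O(\tau^2)$ to the risk. So the risk is $O(r^2\tau^2)$, which is (\ref{eq:risk}).

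Finally, if $k\theta\ge1$ then $r_*=r$ and $r/K=\tilde O(1)$. The runtime bounds follow from Corollary \ref{cor:time}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:precision}}
\begin{proof}
Apply (\ref{eq:conc}) to the vector $(Z,\Omega Z)$. W.h.p.
\begin{equation}\label{eq:conc2}
|S-\Sigma|_{\max},\quad|(S-\Sigma)\Omega|_{\max},\quad|\Omega(S-\Sigma)\Omega|_{\max}\ \le\ \tau ,
\end{equation}
and we condition on such a sample. Put $\Lambda=(4K)^{1/(2k)}\ge1$. The choice of $K$ ensures that $\Lambda^2r\tau\le4c$.

\emph{Step 1: a rough estimate.} Let $g=\kappa^{-2}$, $D_t=\kappa(1-g/2)^t$ and $\lambda_t=gD_t/(3\sqrt r)$. Let $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)\max\{|x|-\lambda,0\}$ act coordinatewise. For each $j$, start from $b_j=0$ and, for $t=0,1,\dots$, as long as $\lambda_t\ge4\Lambda\tau$, update
\begin{equation}\label{eq:ista}
b_j\leftarrow\mathrm{soft}_{\lambda_t}\big(b_j-(Sb_j-e_j)/\kappa\big).
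\end{equation}
There are $O(\log n)$ rounds. Write $\omega=\Omega e_j$ and $\Delta=b_j-\omega$. We claim that after $t$ rounds $\|\Delta\|_2\le D_t$, and $b_j$ has at most $36r/g^2$ non-zero coordinates outside the support of $\omega$.

This holds for $t=0$. Assume it for $t$, and suppose that another round is performed. Then $\|\Delta\|_1\le\sqrt{37r}\,D_t/g\le19r\lambda_t/g^2$. By (\ref{eq:conc2}), for small $c$ the vector $\xi=(S-\Sigma)b_j$ satisfies
\begin{equation}\label{eq:xi}
Sb_j=e_j+\Sigma\Delta+\xi,\qquad\|\xi\|_\infty\le\tau(1+\|\Delta\|_1)\le\frac{\lambda_t}{2\Lambda}.
\end{equation}
The argument of $\mathrm{soft}_{\lambda_t}$ in (\ref{eq:ista}) is $\omega+h-\xi/\kappa$, where $h=(I-\Sigma/\kappa)\Delta$ has $\|h\|_2\le(1-g)D_t$. Outside the support of $\omega$, the new $i$-th coordinate has magnitude at most $\max\{|h_i|-\lambda_t/2,0\}$. It is thus non-zero for at most $4D_t^2/\lambda_t^2=36r/g^2$ indices. On the support, its error is at most $|h_i|+3\lambda_t/2$. The new error therefore has norm at most $(1-g)D_t+\frac32\lambda_t\sqrt r=D_{t+1}$, which proves the claim.

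Call a matrix $B$ \emph{accurate} if each of its columns has $O(r)$ non-zero entries and lies within distance $O(\Lambda\tau\sqrt r)$ of the corresponding column of $\Omega$. By the claim and the stopping rule, the final matrix $B=(b_1,\dots,b_p)$ is accurate.

\emph{Step 2: implementing one round.} Compute $\y_j=\sum_i(b_j)_i\x_i$ for all $j$, in $O(npr)$ operations. Row $j$ of the resulting matrix $G$ is $Sb_j$. Put $\mu=\lambda_t/\Lambda$. By (\ref{eq:xi}), if $|G_{ji}|\ge\mu$ and $i\ne j$, then $|(\Sigma\Delta)_i|\ge\mu/2$. This happens for at most $4\kappa^2D_t^2/\mu^2=36\kappa^6\Lambda^2r$ indices. So $G$ is $(r',\mu)$-sparse with $r'=\lceil37\kappa^6\Lambda^2r\rceil$. Since $\Lambda^2r\le4c/\tau\le4c\sqrt n$, we have $K\le r'\le\sqrt n$ for small $c$.

Run {\tt SampleTree} with sparsity $r'$ and fresh randomness. By Theorem \ref{thm:algo}(ii), its output has at most $r'$ positions per row, and w.h.p.\ includes all those with $|G_{ji}|\ge\lambda_t$. The update (\ref{eq:ista}) can be non-zero only at these positions, at $j$, and on the support of $b_j$. We evaluate it there directly, in $O(npr')$ operations in total.

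\emph{Step 3: de-biasing.} Define $N(B)=B+B^T-B^TSB$. Expanding the product shows that
\[
N(B)-\Omega=-(B-\Omega)^T\Sigma(B-\Omega)-B^T(S-\Sigma)B .
\]
Let $B$ be accurate. The entries of the first term are $O(\Lambda^2\tau^2r)=O(\tau)$. The columns of $B-\Omega$ have $\ell_1$-norm $O(\Lambda\tau r)=O(1)$, so by (\ref{eq:conc2}) the entries of the second term are also $O(\tau)$. Hence $|N(B)-\Omega|_{\max}\le C_1\tau$ for a computable constant $C_1$.

Compute $N(B)$ on the support of $B$, in $O(npr)$ operations. Let $B'$ be $B$ with the entries where $|N(B)_{ij}|\le C_1\tau$ set to zero. Then $B'$ is supported within the support of $\Omega$. Each erased position has $|\Omega_{ij}|\le2C_1\tau$, so the error of each column grows by at most $2C_1\tau\sqrt r$. Thus $B'$ is accurate, and $|N(B')-\Omega|_{\max}\le C_2\tau$.

Now let $G=B'^TSB'$, which is the Gram matrix of the vectors $\sum_iB'_{ij}\x_i$, and let $\mu=2C_2\tau$. Outside the support of $\Omega$ we have $|G_{ij}|=|N(B')_{ij}|<\mu$, so $G$ is $(r,\mu)$-sparse. The matrix $B'+B'^T-T_\mu(G)-\Omega$ vanishes outside the support of $\Omega$, and its entries are at most $3C_2\tau$ in absolute value. Its spectral norm is therefore at most $3C_2r\tau$. Run {\tt SampleTree} on $G$ and return
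\[
\hat\Omega=B'+B'^T-(\hat G+\hat G^T)/2 .
\]
Either $K=1$ or $K\le r/\log^6p$, so $\|\hat G-T_\mu(G)\|_2\le Cr\tau$ by Theorem \ref{thm:algo}(iii). This proves the error bound. We made $O(\log n)$ calls to {\tt SampleTree}, and the other work is within the bound of Theorem \ref{thm:algo}(i). Corollary \ref{cor:time} gives the runtime.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Suppose that such an estimator exists. We use it to solve the light bulb problem with $p=3N$ and $n=\lceil p^\alpha\rceil$, and we always halt it at its time bound. Choose the constant $A$ so large that $\rho\ge1200\,C_0\tau_0$, and that with probability $1-o(1)$ the planted pair maximizes $\ba_i^T\bb_j$. The latter is possible by Bernstein's inequality. It is then enough to produce $O(Nr)$ candidate pairs that include $(i^*,j^*)$. They can be checked in $O(Nrn)=O(N^{7/4})$ operations.

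In both parts we hide the planted pair among artificial correlations, in such a way that the estimator cannot tell it from them.

\emph{Proof of (i).} Let $\ell=\lfloor(r-1)/2\rfloor\ge r/4$. Split the vectors $\bb_j$ into $O(r)$ groups of size at most $N/\ell$. For each group build the following data set, in which a vector in $\mathbb{R}^n$ holds the $n$ observations of one variable.

The \emph{right} variables are $\ell$ identical copies of each $\bb_j$ in the group. The \emph{left} variables are $\ba_1,\dots,\ba_N$ and, for each $\bb_j$ in the group, $\ell$ new vectors $\rho\bb_j+\sqrt{1-\rho^2}\,{\bf g}$ with independent Gaussian ${\bf g}$. Place the left variables in uniformly random order, and pad with independent standard Gaussian variables up to dimension $p$. Given the order and $(i^*,j^*)$, these are $n$ independent Gaussian samples with unit variances. Each variable is correlated with at most $2\ell+1\le r$ variables, including itself.

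Run the estimator. Let $u_j$ be the indicator vector of the copies of $\bb_j$, and let $Q_j$ be the set of left positions $i$ with $(\hat\Sigma u_j)_i>\ell\rho/2$. All the sets $Q_j$ can be read off the output in near-linear time. Whenever $|Q_j|\le3\ell$, pair $j$ with every original vector $\ba_i$ whose position is in $Q_j$. Over all groups, this gives $O(Nr)$ candidates in $\tilde O(p^{2-\delta}+Nrn)$ operations.

Consider the group of $j^*$. Let $U$ be the set of positions of the $\ell+1$ left variables correlated with $\bb_{j^*}$. On left positions, $\Sigma u_{j^*}$ equals $\ell\rho$ on $U$ and zero elsewhere. So every position in the symmetric difference $Q_{j^*}\triangle U$ carries an entry of $(\hat\Sigma-\Sigma)u_{j^*}$ of magnitude at least $\ell\rho/2$. If the estimator succeeds, this vector has $\ell_w$-norm at most $C_0r\tau_0\ell^{1/w}$. Hence, for $w<\infty$,
\[
|Q_{j^*}\triangle U|\le\ell\Big(\frac{2C_0r\tau_0}{\ell\rho}\Big)^w\le\frac\ell{100},
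\]
and for $w=\infty$ the difference is empty. In particular $|Q_{j^*}|\le3\ell$.

Condition on $(i^*,j^*)$ and on the positions of all left variables outside $U$. The law of the data does not depend on which element of $U$ holds $\ba_{i^*}$. This element is therefore uniform in $U$ and independent of $\hat\Sigma$. So the planted pair is found with probability at least $\frac23\cdot0.99-o(1)>\frac12$, contradicting Hypothesis \ref{hyp}.

\emph{Proof of (ii).} Let $T\in\{0,1\}^{N\times N}$ be uniformly random with $M=\lceil Nr/2\rceil$ ones. Since $\beta>0$, with probability $1-o(1)$ all its row and column sums are at most $r-2$, and $T_{i^*j^*}=0$. Assume this, and note that $\rho r\to0$. Let $t_j$ be column $j$ of $T$, and let $d_j$ be its sum. Then
\[
I-\rho^2TT^T=\Big(I-\rho^2\sum_jd_j\,\mathrm{diag}(t_j)\Big)+\rho^2\sum_j\big(d_j\,\mathrm{diag}(t_j)-t_jt_j^T\big).
\]
The first matrix is diagonal and non-negative. The matrix $d_j\,\mathrm{diag}(t_j)-t_jt_j^T$ is $d_j$ times the projection onto the zero-sum vectors on the support of $t_j$. A vector $\zeta\sim N(0,I-\rho^2TT^T)$ can thus be sampled in $O(Nr)$ operations.

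View the light bulb instance as $n$ independent samples $(a,b)\in\mathbb{R}^N\times\mathbb{R}^N$. Replace each sample by $(a+\rho Tb+\zeta,\ b)$ with a fresh $\zeta$, and append $N$ independent standard Gaussian coordinates. This takes $O(Nrn)$ operations. Put $T'=T+e_{i^*}e_{j^*}^T$. The vector $a-\rho b_{j^*}e_{i^*}$ is independent of $b$ and has covariance $I-\rho^2e_{i^*}e_{i^*}^T$. It follows that the new samples have covariance
\[
\Sigma(T')=\begin{pmatrix}2I&\rho T'&0\\ \rho T'^T&I&0\\0&0&I\end{pmatrix}
\]
plus the term $\Xi=\rho^2(t_{j^*}e_{i^*}^T+e_{i^*}t_{j^*}^T)$ in the upper left block.

The matrix $\Sigma(T')$ has at most $r$ non-zero entries per row, and its eigenvalues lie in $[1/2,3]$ for large $N$. Also $\|\Xi\|_F^2\le2r\rho^4\to0$. The Kullback--Leibler divergence between our $n$ samples and $n$ samples from $N(0,\Sigma(T'))$ is therefore $O(n\|\Xi\|_F^2)=O(r\log^2N/n)=o(1)$. By Pinsker's inequality, our experiment is within total variation distance $o(1)$ of the following one: $T'$ is uniform with $M+1$ ones, subject to row and column sums below $r$; the data are drawn from $N(0,\Sigma(T'))$; and given $T'$, the pair $(i^*,j^*)$ is uniform among the ones of $T'$ and independent of the data.

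Run the estimator. Take as candidates the positions in the block $\rho T'$ where $\hat\Sigma$ exceeds $\rho/2$, unless there are more than $2(M+1)$ of them. The guarantee for $w\in\{1,\infty\}$ implies that $\sum_{i,j}|\hat\Sigma_{ij}-\Sigma(T')_{ij}|\le C_0pr\tau_0$. So at most $2C_0pr\tau_0/\rho\le M/100$ entries have error $\rho/2$ or more. Under the Frobenius guarantee, their number is at most $4C_0^2pr\tau_0^2/\rho^2\le M/100$. In either case, when the estimator succeeds there are at most $2(M+1)$ such positions, and they include at least $99\%$ of the ones of $T'$. The planted pair is again found with probability at least $\frac23\cdot0.99-o(1)>\frac12$, in $\tilde O(p^{2-\delta}+Nrn)$ operations. This contradicts Hypothesis \ref{hyp}.
\end{proof}

\end{document}
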